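# How Far the Delayed Response Bandit Is from a Stopping Problem

Claude

*Autonomous unpublished manuscript*

## Summary

When responses are delayed it can be optimal to suspend a treatment and resume it later. The cost of allowing at most $r$ resumptions of each treatment is determined for Eick's bandit with geometric lifetimes, $k$ unknown arms and discount factor $\alpha$. Let $K=\min\{k,1/(1-\alpha)\}$. For each $r$, the worst-case ratio of the unrestricted to the restricted value has exact order $K^{1/(r+2)}$, and order $\log K$ resumptions are necessary and sufficient to keep the ratio bounded. For beta priors the exact exponent is also found, and order $\log\log K$ resumptions are necessary and sufficient. The same laws hold for the dynamic allocation index, with $K=1/(1-\alpha)$.

## 1. Introduction and Summary

### 1.1. Suspending and Resuming a Treatment

Patients enter a clinical trial one per period, and each is given one of $k$ experimental treatments or a standard treatment. The response is the patient's lifetime, so much of what the earlier patients will reveal is still unknown when the next one arrives. It may then be wise to suspend a treatment, watch the patients who already have it, and resume it if they keep living. Reopening an arm is disruptive, and a protocol may allow it only a few times or not at all. I ask how much such a limit can cost.

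With immediate responses, geometric discounting and one unknown arm it costs nothing, since the bandit is a stopping problem (Bellman, 1956; Berry and Fristedt, 1979). With immediate responses, many arms and a finite horizon, never returning to an arm costs at most a constant factor (Farias and Madan, 2011). Guha, Munagala and Pál (2010) reduce that factor to 2.

The model used here is due to Eick (1985, 1988). He observes that it is not a stopping problem, and identifies this as the obstacle to extending the classical index argument. Later work on Bayesian bandits with delays treats the existence of indices (Wang and Bickis, 2003; Caro and Yoo, 2010) and approximation under fixed delays (Guha and Munagala, 2013; Guha, 2026). Limits on batches and switches are studied for minimax regret, with uncensored responses, by Perchet et al. (2016) and Simchi-Levi and Xu (2019). I know of no earlier bounds on the value of resumptions when lifetimes are censored.

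Given $\theta_i$, lifetimes on arm $i$ are independent, and each patient survives each period with probability $\theta_i$. The mean lifetime is $m(\theta_i)$, where $m(\theta)=\theta/(1-\theta)$. The $\theta_i$ are independent, with priors $\mu_i$ satisfying $0<E\,m(\theta_i)<\infty$. The standard arm has known mean lifetime $\kappa\ge0$. At each time $t=0,1,\dots$ all deaths so far are known. No patient has been treated before time 0, so in Eick's terms the information banks start empty. Strategies may be randomized and may depend on the whole history. The worth of a strategy is

$$W=E\sum_{t\ge0}\alpha^t\,(\text{lifetime of the patient treated at time } t).$$

A *run* of an arm is a maximal block of consecutive patients assigned to it. A strategy makes *at most $r$ resumptions* if each experimental arm has at most $r+1$ runs. Use of the standard arm is not restricted. Let $V_r$ be the supremum of $W$ over these strategies, so that $V=V_\infty$ is the value of the bandit.

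For $k=1$, let $\Lambda_r(\mu)$ be the least $\kappa$ for which $V_r=\kappa/(1-\alpha)$. Then $\Lambda=\Lambda_\infty$ is the dynamic allocation index $\Lambda(\mu,0;\alpha)$ of Eick (1985, Section 3.1), and $\Lambda_0$ is the index obtained by treating the bandit as a stopping problem. Throughout,

$$H=\frac1{1-\alpha},\qquad K=\min\{k,H\}.$$

### 1.2. Summary of Results

Theorem 3.1 concerns arbitrary priors. For fixed $r$ the largest possible ratio $V/V_r$ has order $K^{1/(r+2)}$, and the largest possible ratio $\Lambda/\Lambda_r$ has order $H^{1/(r+2)}$. In particular, the constant price of irrevocability for immediate responses becomes $\sqrt K$.

Theorem 4.1 gives the orders for beta priors, uniformly in $r$. For the beta family with $f=2$, used in Eick's computations, the exponents of $K$ compare as follows.

| Resumptions $r$ | 0 | 1 | 2 | 3 |
|---|---|---|---|---|
| Arbitrary priors | 1/2 | 1/3 | 1/4 | 1/5 |
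| Beta priors, $f=2$ | 1/4 | 1/10 | 1/22 | 1/46 |

Section 2 develops two tools. One combines single-arm procedures without interrupting their runs. The other bounds every adaptive strategy by a deterministic minimization over 0–1 sequences. Neither relies on the optimality of any index rule.

Three ideas are borrowed. Splitting a strategy into single-arm strategies with a common budget goes back to Whittle (1988). Taking observations early and feeding them to a simulated strategy is used by Guha, Munagala and Pál (2010). Geometric and doubly exponential grids of batch sizes are familiar from batched bandits (Perchet et al., 2016).

The letters $c$ and $C$ denote positive constants that may change from line to line. They are absolute in Section 3 and depend only on $f$ in Section 4. The notation $x\asymp y$ means $cy\le x\le Cy$.

## 2. Reduction to Single Arms

### 2.1. The Restricted Index

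Give each arm a sequence of *tosses*, independent given $\theta$ and with success probability $\theta$. In each period every living patient on the arm, including one just assigned, uses the next toss, and survives the period if it is a success. This construction produces the process of Section 1.1.

For a single-arm strategy $\pi$, let $x_t$ indicate use of the unknown arm at time $t$. Write $m=m(\theta)$ and

$$N(\pi)=E\sum_t\alpha^tx_t,\qquad R(\pi)=E\Big[m\sum_t\alpha^tx_t\Big].$$

The worth of $\pi$ is $\kappa H+R-\kappa N$. Hence

$$\Lambda_r=\sup\{R(\pi)/N(\pi):\ N(\pi)>0,\ \pi\text{ makes at most }r\text{ resumptions}\}.\tag{2.1}$$

A $k$-armed strategy induces a single-arm strategy $\pi_i$ for arm $i$, with the other arms' tosses serving as independent randomization. Then

$$W=\kappa\Big(H-\sum_iN(\pi_i)\Big)+\sum_iR(\pi_i),\qquad\sum_iN(\pi_i)\le H,\tag{2.2}$$

and therefore

$$\kappa H\le V_r\le H\max\{\kappa,\Lambda_r(\mu_1),\dots,\Lambda_r(\mu_k)\}.\tag{2.3}$$

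The time of the first use of an arm is independent of its parameter, so $Em\le\Lambda_0\le\Lambda\le H\,Em$. Comparing with strategies that use one arm forever shows that $\Lambda/\Lambda_r$ and $V/V_r$ lie in $[1,H]$. Theorems 3.1 and 4.1 are thus trivial when $H<2$. From now on I assume $\alpha\ge1/2$, so that

$$1/4\le\alpha^H\le1/e.$$

### 2.2. Plans

A *plan* for an arm sees only that arm's history and some private randomization. In each period it asks for the current patient, rests, or quits for good. A request may be refused, except that a request immediately following a granted one is always granted.

Let $Y$ and $Z$ be nonnegative functions of the arm's toss sequence and the private randomization, with $Y$ an integer. The plan is an *$r$-plan with bounds $(Y,Z)$* if, whatever the pattern of refusals:

1. it has at most $r+1$ runs;
2. it rests in at most $2H$ periods;
3. it receives at most $Z$ patients, and does not quit before receiving $Y$.

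Put $h(y)=1+\alpha+\dots+\alpha^{y-1}$. To *thin* a plan by $q\in[0,1]$ is to follow it with probability $q$ and otherwise quit at once. Thinning multiplies $EZ$ and $E[m\,h(Y)]$ by $q$.

The first lemma turns plans into strategies.

**Lemma 2.1.** (a) If an arm has an $r$-plan with $0<EZ<\infty$, then $\Lambda_r\ge E[m\,h(Y)]/(16\,EZ)$.

(b) If each arm $i$ has an $r$-plan and $\sum_iEZ_i\le H$, then $V_r\ge\frac1{64}\sum_iE[m(\theta_i)h(Y_i)]$.

*Proof.* Give each patient to the arm that received the preceding one, if that arm asks. Otherwise give the patient to the lowest-numbered arm that asks, or to the standard arm if none does. This strategy makes at most $r$ resumptions.

Arm $i$ is refused at most $Z_{-i}=\sum_{j\ne i}Z_j$ times. For $l\le Y_i$, its $l$th patient is therefore treated by time $l-1+2H+Z_{-i}$. Its discounted number of patients is at least $\alpha^{2H+Z_{-i}}h(Y_i)$.

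For one arm $Z_{-i}=0$ and $N\le EZ$, which gives (a). For (b), $Z_{-i}$ is independent of $(\theta_i,Y_i)$, and Jensen's inequality gives $E\alpha^{Z_{-i}}\ge\alpha^H$. □

### 2.3. Schedules

A *schedule* is a 0–1 sequence $x_0,x_1,\dots$ that is not identically zero. Put

$$p_t=\sum_{u\le t}x_u,\qquad S_t=\sum_{u<t}p_u,\qquad G(S)=\int\theta^S\,d\mu\quad(S\ge0).$$

If the schedule is followed and nobody dies, then $S_t$ is the number of tosses used before time $t$. Define

$$\gamma_r=\inf\frac{\sum_t\alpha^tx_tG(S_t)}{\sum_t\alpha^tx_t},\tag{2.4}$$

where the infimum is over schedules with at most $r+1$ runs of ones. The first patient has $S_t=0$, so $\gamma_r\ge1/H$.

Although (2.4) refers only to histories without deaths, it controls every adaptive strategy.

**Lemma 2.2.** If $\pi$ makes at most $r$ resumptions, then for all $y\ge0$,

$$R(\pi)\le yN(\pi)+E(m-y)^+\min\{H,\ N(\pi)/\gamma_r\}.$$

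*Proof.* Let $w=(m-y)^+$, a nondecreasing function of $\theta$. Compute $S_t$ from the realized assignments. Let $\mathcal F_t$ contain the randomization and the history at time $t$. If this history has $S$ successes and $F$ failures, then $S\le S_t$. Since $(1-\theta)^F$ is nonincreasing, Chebyshev's association inequality gives

$$E[w\mid\mathcal F_t]=\frac{\int w\,\theta^S(1-\theta)^F d\mu}{\int\theta^S(1-\theta)^F d\mu}\le\frac{\int w\,\theta^S d\mu}{G(S)}\le\frac{Ew}{G(S_t)}.$$

Applying (2.4) to each realized sequence of assignments,

$$\gamma_r\,E\Big[w\sum_t\alpha^tx_t\Big]\le E\Big[w\sum_t\alpha^tx_tG(S_t)\Big]\le N(\pi)\,Ew.$$

Also $E[w\sum_t\alpha^tx_t]\le H\,Ew$. The result follows from $m\le y+w$. □

A *pause* of a schedule is a maximal block of zeros between two runs. The next lemma locates pauses in a nearly optimal schedule. Put $B=4H\gamma_r$, and call $z>0$ a *barrier* if

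$$z\le H^2\quad\text{and}\quad\sqrt z\,G(z)>4B.$$

**Lemma 2.3.** There are a schedule with at most $r$ pauses and a time $T$ with $x_T=1$ such that

$$\sum_{t\le T}\alpha^{t-T}x_tG(S_t)\le B,\qquad HG(S_T)\le B,\tag{2.5}$$

$$p_tG(S_t)\le B\alpha^{T-t}\qquad(t\le T).\tag{2.6}$$

For each barrier $z$, some time $t<T$ lies in a pause and satisfies $z/4\le S_t\le z$.

*Proof.* Choose a schedule whose ratio in (2.4) is at most $2\gamma_r$, and let $A=\sum_t\alpha^tx_t$. Let $T$ be the first time with $\sum_{t\le T}\alpha^tx_t\ge A/2$. Then $x_T=1$ and $A/2\le\sum_{t\ge T}\alpha^tx_t\le\alpha^TH$. Hence

$$G(S_T)\frac A2\le\sum_{t\le T}\alpha^tx_tG(S_t)\le2\gamma_rA\le B\alpha^T,$$

which gives (2.5). Inequality (2.6) follows because $\alpha^{u-T}G(S_u)$ is nonincreasing in $u$.

Let $z$ be a barrier. Then $G(z)>4B/H>G(S_T)$, so $S_T>z$. Also $\sqrt z>4$, since $B\ge1$. From $S_t\ge p_{t-1}^2/2$ we get $p_t\le1+\sqrt{2S_t}$, and so $\sqrt{S_{t+1}}\le\sqrt{S_t}+1$. Consequently at least $\sqrt z/2-1\ge\sqrt z/4$ times $t<T$ have $z/4\le S_t\le z$.

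If all of these had $x_t=1$, then (2.5) would give $\sqrt z\,G(z)\le4B$. So one of them has $x_t=0$. It lies in a pause because $S_t>0$ and $x_T=1$. □

Two simple facts will be used with this lemma. If $t<t'\le T$ lie in the same pause, then

$$S_{t'}-S_t=p_t(t'-t),\qquad(t'-t)\alpha^{T-t}\le\sum_{t\le u<t'}\alpha^{T-u}\le H.\tag{2.7}$$

## 3. Arbitrary Priors

The first main result bounds the worst-case cost of a limit on resumptions from both sides.

**Theorem 3.1.** There are absolute constants $c,C>0$ such that, for all $k$ and $\alpha$ and all integers $J>r\ge0$,

$$c\Big(1-\frac rJ\Big)^2K^{1/(J+1)}\le\sup_{\mu_1,\dots,\mu_k,\kappa}\frac V{V_r}\le C\,K^{1/(r+2)}.$$

The same bounds hold for $\sup_\mu\Lambda/\Lambda_r$ with $H$ in place of $K$.

*Remark.* With $J=r+1$ the lower bound is $cK^{1/(r+2)}/(r+1)^2$, so the exponent $1/(r+2)$ is exact. With $J=2r+1$ it is at least $(c/4)K^{1/(2r+2)}$. Thus the worst-case ratio stays bounded if and only if $(\log K)/(r+1)$ stays bounded.

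### 3.1. The Upper Bound

Any single-arm strategy can be imitated by an $r$-plan. The construction does not use the prior.

**Lemma 3.2.** Let $a\ge1$, $g\ge2$ and $0\le r\le H$ be integers with $ag^{r+2}\ge H$. For every single-arm strategy $\pi$ there is an $r$-plan with

$$E[m\,h(Y)]\ge\tfrac12R(\pi),\qquad EZ\le5g\,\big(5N(\pi)+a-1\big).$$

*Proof.* Privately draw the randomization of $\pi$ and an independent time $M$ with $P(M\ge t)=\alpha^t$. Consider a *virtual* execution of $\pi$ on the arm's toss sequence. Let $x_t$ be its assignments, let $Y_t=\sum_{u\le t}x_u$, and let $n_t$ be the number of tosses it uses before virtual time $t$. The first $n_t$ tosses determine $Y_t$ and $n_{t+1}$. Moreover $n_{t+1}-n_t\le Y_t$, and the first $n_{t+1}$ tosses contain at most $Y_t$ failures.

With $\varphi(u)=(1+u/H)^2$, define for $t\le M$

$$D_t=\max_{u\le t}Y_u\,\varphi(M-u),\qquad Y=Y_M,\qquad D=D_M.$$

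For $t<M$, give weight $1/D_t$ to each toss numbered in $(n_t,n_{t+1}]$. Then

$$\text{total weight}\le\sum_{u\ge1}\frac1{\varphi(u)}\le H,\qquad\text{and hence}\quad n_M\le DH.\tag{3.1}$$

The real arm uses the same toss sequence at its own pace. When it has used $n$ tosses, let $v$ be the largest $t\le M$ with $n_t\le n$. The plan can compute $v$, $Y_v$ and $D_v$. If $v<M$ then $n<n_{v+1}$, so

$$v<M\ \Longrightarrow\ \text{the real arm has had at most }Y_v\le D_v\text{ deaths}.\tag{3.2}$$

If $Y=0$ then $v=M$ from the start, and the plan quits. Otherwise it proceeds in stages.

- In stage $j=1,\dots,r$, ask until $2ag^j$ further patients have been received. Then rest as long as $v<M$ and $D_v\le ag^j$. If now $D_v>ag^j$, go to stage $j+1$. Otherwise quit.
- In stage $r+1$, ask until $v=M$ and at least $Y$ patients have been received in all. Then quit.

Each stage produces at most one run, so condition 1 holds.

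Consider a rest period in stage $j$. By (3.2) at least $ag^j$ patients are alive, so at least $ag^j$ tosses are used. Unless this is the last rest period of the stage, $v<M$ and $D_v\le ag^j$ still hold afterwards. In that case each of these tosses has weight at least $1/(ag^j)$, and the period uses weight at least 1. By (3.1) there are at most $H+r\le2H$ rest periods, so condition 2 holds.

Let $D'=\max\{a,D\}$. Entering stage $j$ implies $ag^{j-1}\le D'$. If the plan quits after stage $j\le r$, then $Y\le D\le ag^j$. It has then received at least $Y$ patients and at most $4ag^j\le4gD'$.

Suppose instead that it enters stage $r+1$. It has received at most $4D'$ patients before that stage. Suppose it has received $l$ patients in the stage and asks for another. Then $l<Y$ or $v<M$. In the second case (3.2) shows that at least $i-Y$ tosses were used in the $i$th period of the run, so $((l-Y)^+)^2/2<n_M\le DH$. In both cases $l<Y+\sqrt{2DH}$. Since $H\le g^2\cdot ag^r\le g^2D'$, the total number received is at most

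$$4D'+Y+1+\sqrt2\,gD'\le5gD'.$$

When $Y\ge1$ we have $D'\le D+a-1$. Thus condition 3 holds with $Z=5g(D+a-1)$.

It remains to take expectations. We have $D\le\sum_{u\le M}x_u\varphi(M-u)$, and $M$ is memoryless and independent of the virtual execution. Hence

$$ED\le N(\pi)\,E\varphi(M)=N(\pi)\big(1+2\alpha+\alpha(1+\alpha)\big)\le5N(\pi).$$

Finally, let $t_l\le\infty$ be the virtual time of the $l$th assignment. Averaging $h(Y)$ over $M$ alone gives $\sum_l\alpha^{l-1}\alpha^{t_l}$. The sequences $\alpha^{l-1}$ and $\alpha^{t_l-(l-1)}$ are both nonincreasing. Chebyshev's inequality with weights $\alpha^{l-1}$ therefore gives

$$\sum_l\alpha^{l-1}\alpha^{t_l}\ge\frac1{1+\alpha}\sum_l\alpha^{t_l}.$$

Multiply by $m$ and take expectations. □

*Proof of the upper bound in Theorem 3.1.* It suffices to treat $r\le H$, since $H^{1/(r+2)}\le2$ at $r=\lfloor H\rfloor$, and $V_r$ and $\Lambda_r$ are nondecreasing in $r$. Take

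$$a=\lceil H/K\rceil,\qquad g=\max\{2,\lceil K^{1/(r+2)}\rceil\}.$$

Then $ag^{r+2}\ge H$ and $k(a-1)\le H$.

Let $\pi_1,\dots,\pi_k$ be any single-arm strategies with $\sum_iN(\pi_i)\le H$. The plans of Lemma 3.2 have $\sum_iEZ_i\le30gH$. Thin them by $1/(30g)$ and apply Lemma 2.1(b) to get

$$\sum_iR(\pi_i)\le3840\,g\,V_r.\tag{3.3}$$

By (2.2) and (2.3), $V\le(1+3840g)V_r$.

For the index, replace $K$ by $H$, so that $a=1$. Lemma 2.1(a) gives $\Lambda_r\ge R(\pi)/(800\,g\,N(\pi))$ whenever $N(\pi)>0$, and (2.1) finishes the proof. □

### 3.2. The Lower Bound

The extremal prior has a small chance of being nearly a cure. Otherwise its mean lifetime lies on one of $J$ widely separated scales.

Assume $K\ge16^{J+1}$, since otherwise the bound is trivial. Choose $b=4^\nu\ge16$, with $\nu$ an integer, such that $b^{J+1}\le K<(4b)^{J+1}$. Put

$$a=H/b^{J+1}\ge1,\qquad s_j=aHb^j\le H^2\qquad(0\le j<J).$$

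Let $\mu_0$ give mass proportional to $b^{-j}$ to the point $e^{-1/s_j}$. The normalizing sum lies in $[1,4/3]$, so

$$\frac14\sum_{j:\,s_j\ge S}b^{-j}\le G(S)\le\sum_jb^{-j}e^{-S/s_j}.\tag{3.4}$$

The next two lemmas compare restricted and unrestricted schedules for $\mu_0$.

**Lemma 3.3.** $H\gamma_r\ge c\,ab\,(J-r)^2$.

*Proof.* Use the schedule and notation of Lemma 2.3. Let $q=J-r$ and $j^*=J-\lceil q/2\rceil$.

Suppose first that some $s_j$ with $j\le j^*$ is not a barrier. Since $\sqrt{s_j}=ab^{(J+1+j)/2}$ and $G(s_j)\ge b^{-j}/4$,

$$16B\ge ab^{(J+1-j)/2}\ge ab\,2^{\lceil q/2\rceil-1}\ge c\,ab\,q^2.$$

Otherwise there are times $t_0<\dots<t_{j^*}<T$, each in a pause, with $s_j/4\le S_{t_j}\le s_j$. These $r+\lfloor q/2\rfloor+1$ times lie in at most $r$ pauses. So the set $Q$ of indices $j$ for which $t_j$ and $t_{j+1}$ share a pause has at least $q/2$ members. For $j\in Q$, (2.7) gives

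$$p_{t_j}(t_{j+1}-t_j)\ge(b/4-1)s_j\ge bs_j/8.$$

The numbers $w_j=(t_{j+1}-t_j)\alpha^{T-t_j}$, $j\in Q$, have sum at most $\sum_{u\le T}\alpha^{T-u}\le H$.

By (3.4), $G(S_u)\ge\frac14\sum_{j:\,t_j\ge u}b^{-j}$. Substitute this in (2.5) and use the Cauchy–Schwarz inequality:

$$B\ge\frac14\sum_{j\in Q}b^{-j}p_{t_j}\alpha^{t_j-T}\ge\frac{abH}{32}\sum_{j\in Q}\frac1{w_j}\ge\frac{ab}{32}|Q|^2.\qquad\square$$

**Lemma 3.4.** Some schedule satisfies $\sum_t\alpha^tx_t\ge H/64$ and $\sum_t\alpha^tx_tG(S_t)\le CaJ^2$.

*Proof.* Let $I=(J+1)\nu$. Write each $i=0,\dots,I$ as $j\nu+l$, where $0\le l<\nu$ if $j<J-1$, and $0\le l\le2\nu$ if $j=J-1$. Block $i$ of the schedule consists of $\lceil Ja4^i\rceil$ ones followed by $\lceil H2^{-l}/J\rceil$ zeros. After block $I$ all entries are ones.

There are at most $2H+I+1\le3H$ zeros, because $I+1\le4^I\le H$. Hence $\sum_t\alpha^tx_t\ge\alpha^{3H}H\ge H/64$.

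After block $i$ we have $S_t\ge s_j2^l$. By (3.4) and $e^{-y}\le6y^{-3}$,

$$G(s_j2^l)\le7\cdot8^{-l}b^{-j}+2b^{-j-1}\mathbf 1\{j<J-1\}.$$

Block $i+1$ has at most $8Jab^j4^l$ ones. Its contribution to $\sum_t\alpha^tx_tG(S_t)$ is therefore at most

$$Ja\big(56\cdot2^{-l}+16\cdot4^lb^{-1}\mathbf 1\{j<J-1\}\big).$$

For each $j$ these bounds sum over $l$ to at most $CJa$. Block 0 contributes at most $2Ja$. The final run contributes at most $7H\,8^{-2\nu}b^{-(J-1)}=7a/b$. □

*Proof of the lower bound in Theorem 3.1.* Let $\mu=(1-\varepsilon)\mu_0+\varepsilon\delta_{1-\varepsilon^2}$, with $\varepsilon$ small. Then $\varepsilon\,Em\to1$ as $\varepsilon\to0$, and $\gamma_r(\mu)\ge(1-\varepsilon)\gamma_r(\mu_0)$. Lemma 2.2 with $y=0$ and Lemma 3.3 give

$$\Lambda_r(\mu)\le\frac{C\,b^J}{\varepsilon(J-r)^2}.\tag{3.5}$$

Let $\pi$ follow the schedule of Lemma 3.4 until the first death and then abandon the arm. Given $\theta$, it uses the arm at time $t$ with probability $x_t\theta^{S_t}$. For small $\varepsilon$, therefore,

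$$N(\pi)\le CaJ^2,\qquad R(\pi)\ge cH/\varepsilon.$$

Thus $\Lambda(\mu)\ge c\,b^{J+1}/(\varepsilon J^2)$. With (3.5), this gives

$$\Lambda/\Lambda_r\ge c\,b\,(1-r/J)^2,\qquad\text{where } b>K^{1/(J+1)}/4.$$

Taking $K=H$ proves the statement about indices.

For $k$ arms, give each the prior $\mu$ and let $\kappa=Em$. By (2.3), $V_r\le H\Lambda_r(\mu)$. Let each $\pi_i$ follow $\pi$ with probability $\min\{1,H/(kN(\pi))\}$ and otherwise never use its arm. Apply (3.3) with $\lfloor H\rfloor$ resumptions, for which $g=2$. Since $k\ge b^{J+1}$,

$$V\ge c\,R(\pi)\min\{k,\ H/N(\pi)\}\ge\frac{c\,Hb^{J+1}}{\varepsilon J^2}.$$

Comparison with (3.5) completes the proof. □

## 4. Beta Priors

Fix $f>1$. For $s\ge1$, let $\mu_s$ have density proportional to $\theta^{s-1}(1-\theta)^{f-1}$, so that $Em=s/(f-1)$. Put

$$A_r=1+f+\dots+f^{r-1}\quad(A_0=0),\qquad d_r=2+(2f-1)A_r,\qquad1/d_\infty=0.$$

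For this family $fd_r$ takes the place of $r+2$, and the upper and lower bounds agree uniformly in $r$.

**Theorem 4.1.** The following hold for all $k$, $\alpha$ and $0\le r\le\infty$, with constants depending only on $f$.

(a) If $H\le s\le H^2$, then $\Lambda_r(\mu_s)\asymp s\,(H^2/s)^{(1-1/d_r)/f}$.

(b) $\displaystyle\sup_{s\ge1}\Lambda(\mu_s)/\Lambda_r(\mu_s)\asymp H^{1/(fd_r)}$.

(c) Over priors $\mu_{s_1},\dots,\mu_{s_k}$ with all $s_i\ge1$, and over $\kappa\ge0$, we have $\sup V/V_r\asymp K^{1/(fd_r)}$.

*Remark.* As $K\to\infty$, the ratio in (c) stays bounded if and only if $r\ge\log_f\log K-O(1)$. As $f\downarrow1$, $fd_r$ tends to $r+2$, so the beta family approaches the exponent of Theorem 3.1.

Some estimates and two lemmas precede the proof. Since $\Gamma(x+f)/\Gamma(x)\asymp x^f$ for $x\ge1$,

$$G(S)\asymp(1+S/s)^{-f},\qquad E[m\,\theta^n]=G(n)\,\frac{s+n}{f-1}.\tag{4.1}$$

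The density of $m$ at $y$ is $y^{s-1}(1+y)^{-s-f}\,\Gamma(s+f)/(\Gamma(s)\Gamma(f))$, which is at most $Cs^fy^{-f-1}$. Hence $E(m-y)^+\le Cs^fy^{1-f}$. Take $y=s\max\{\gamma_r,N(\pi)/H\}^{-1/f}$ in Lemma 2.2. Every $\pi$ with at most $r$ resumptions then satisfies

$$R(\pi)\le C\,s\,N(\pi)\max\{\gamma_r,\ N(\pi)/H\}^{-1/f}.\tag{4.2}$$

Define $L(s)=\min\{H,\max\{1,H^2/s\}\}$.

**Lemma 4.2.** For all $s\ge1$, $\gamma_\infty\ge c/L(s)$. If $H\le s\le H^2$ and $r<\infty$, then $\gamma_r\ge c\,L(s)^{1/d_r-1}$.

*Proof.* For $s\le H$ the first claim follows from $\gamma_\infty\ge1/H$. Let $s\ge H$, and use Lemma 2.3 for any $r\le\infty$. If $S_T\le s$, then $B\ge HG(s)\ge cH$. Otherwise let $t\le T$ be the first time with $S_t>s$. By (2.6),

$$s<\sum_{u<t}p_u\le\frac{BH}{G(s)},$$

so $B\ge cs/H$. In both cases $B\ge cH/L(s)$, which proves the first claim.

Now let $H\le s\le H^2$ and $r<\infty$. Put $L=H^2/s$ and $\beta=BH/s=4L\gamma_r$. By the preceding paragraph $\beta\ge c$. By (4.1) there is $c_0>0$ with $G(s\zeta)\ge c_0\zeta^{-f}$ for $\zeta\ge1$. Set

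$$g=5(1+\beta/c_0)\le C\beta,\qquad z_i=s\,g^{A_i}.$$

Since $A_{i+1}=1+fA_i$,

$$z_{i+1}/4>(1+\beta/c_0)\,s\,(z_i/s)^f\ge z_i+BH/G(z_i).\tag{4.3}$$

Suppose $z_0,\dots,z_r$ were all barriers. Lemma 2.3 would give times $t_0<\dots<t_r$, each in a pause, with $z_i/4\le S_{t_i}\le z_i$. If $t_i$ and $t_{i+1}$ shared a pause, then (2.6) and (2.7) would give $S_{t_{i+1}}\le z_i+BH/G(z_i)$, contrary to (4.3). So there would be $r+1$ pauses, which is impossible.

Thus for some $i\le r$, either $z_i>H^2$ or $\sqrt{z_i}\,G(z_i)\le4B$. The first alternative gives $L<g^{A_i}$. The second gives $L\le(4\beta/c_0)^2g^{(2f-1)A_i}$. Either way $L\le g^{d_r}$, and so $\beta\ge cL^{1/d_r}$. □

The second lemma supplies plans that attain this bound.

**Lemma 4.3.** Let $s\ge1$, $1\le L\le L(s)$, $r\le H$ and $L^{1/d_r-1}\le\eta\le1$. There is an $r$-plan with

$$EZ\le C_1\eta H,\qquad E[m\,h(Y)]\ge c\,sH\,\eta^{1-1/f},$$

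where $C_1\ge1$ depends only on $f$.

*Proof.* If $L=1$ then $\eta=1$, and it is enough to ask for $\lceil H\rceil$ patients and quit. Otherwise put

$$a=H/L\ge1,\qquad\sigma=aH\ge s,\qquad g=L^{1/d_r},\qquad\omega=4^{1/(f-1)},\qquad\zeta_i=\omega^ig^{A_i}.$$

For $i=1,\dots,r$, block $i$ of a schedule consists of $\lceil a2^i\zeta_i\rceil$ ones followed by $\lceil H2^{-i}\rceil$ zeros. After block $r$ all entries are ones. There are at most $H+r\le2H$ zeros.

Once $i$ blocks are complete, $1+S_t/\sigma\ge\zeta_i$. This includes the case $i=0$. By (4.1), $G(S)\le C(1+S/\sigma)^{-f}$. Since $\zeta_i/\zeta_{i-1}^f=g\omega^f4^{-i}$, block $i$ contributes at most $Cag2^{-i}$ to $\sum_tx_tG(S_t)$. The final run contributes at most

$$C\sum_{l\ge0}\Big(\zeta_r+\frac{l^2}{2\sigma}\Big)^{-f}\le C\sqrt\sigma\,\zeta_r^{1/2-f}\le Ca\sqrt L\,g^{-(f-1/2)A_r}=Cag.$$

Hence

$$\sum_tx_tG(S_t)\le Cag\le C\eta H.\tag{4.4}$$

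Let $n=\lfloor s(\eta^{-1/f}-1)\rfloor$. Since $s\ge1$, we have $s+n\asymp s\eta^{-1/f}$ and $G(n)\asymp\eta$. The plan follows the schedule, repeating each refused request before moving on. It quits after receiving $\lceil H\rceil$ patients, or as soon as it sees a failure among the first $n$ tosses. Take $Y=\lceil H\rceil$ if the first $n$ tosses are successes, and $Y=0$ otherwise. By (4.1),

$$E[m\,h(Y)]\ge(1-1/e)\,H\,G(n)\frac{s+n}{f-1}\ge c\,sH\eta^{1-1/f}.$$

While nobody has died, refusals can only increase the number of tosses seen before a given entry of the schedule is carried out. So entry $x_t=1$ is carried out only if the first $\min\{n,S_t\}$ tosses are successes. Let $Z$ be the number of the first $\lceil H\rceil$ ones of the schedule that meet this condition. By (4.4),

$$EZ\le\sum_tx_tG(S_t)+2HG(n)\le C_1\eta H.\qquad\square$$

*Proof of Theorem 4.1.* For $r\ge\lfloor H\rfloor$ we have $d_r>H$, so $H^{1/d_r}\le2$. Lower bounds on $\Lambda_r$ and $V_r$ therefore need only be proved for $r\le H$.

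Use Lemma 4.3 with $L=L(s)$ and $\eta=L^{1/d_r-1}$. Lemma 2.1(a) gives

$$\Lambda_r(\mu_s)\ge c\,s\,L(s)^{(1-1/d_r)/f}\qquad(s\ge1).$$

Inequality (4.2) and Lemma 4.2 give the reverse bound for $H\le s\le H^2$, and also give $\Lambda(\mu_s)\le CsL(s)^{1/f}$ for all $s\ge1$. This proves (a). It also proves (b), whose order is attained at $s=H$.

For the upper bound in (c), let $\pi_1,\dots,\pi_k$ be induced by any $k$-armed strategy. Put

$$y_i=\max\{N(\pi_i)/H,\ 1/k\},\qquad e_i=\max\{y_i,\ 1/L(s_i)\},\qquad\eta_i=\min\{1,\ K^{1/d_r}e_i\}.$$

Then $\sum_iy_i\le2$ and $y_i\le e_i\le\eta_i$. The function $y\mapsto y\max\{y,1/L(s_i)\}^{-1/f}$ is increasing. So (4.2) with $r=\infty$ and Lemma 4.2 give

$$R(\pi_i)\le Cs_iHy_ie_i^{-1/f}.$$

With $L_i=\min\{k,L(s_i)\}\le K$ we have $e_i\ge1/L_i$, so Lemma 4.3 applies to $L_i$ and $\eta_i$. Thin the resulting plan by $y_i/(2C_1\eta_i)$. Then $\sum_iEZ_i\le H$, and Lemma 2.1(b) gives

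$$V_r\ge c\sum_is_iHy_i\eta_i^{-1/f}\ge c\,K^{-1/(fd_r)}\sum_iR(\pi_i).$$

The upper bound follows from (2.2) and (2.3).

For the lower bound in (c), let every $s_i$ equal $s=H^2/K$, and let $\kappa=Em$. By (2.3) and (a),

$$V_r\le CsHK^{(1-1/d_r)/f}.$$

Apply Lemma 4.3 with $\lfloor H\rfloor$ resumptions, $L=K$ and $\eta=\min\{1,2/K\}$. Thin each arm's plan by $K/(2C_1k)$. Lemma 2.1(b) gives $V\ge c\,sHK^{1/f}$. Dividing the two bounds completes the proof. □

## 5. Discussion

Treating the delayed response bandit as a stopping problem can understate the index by a factor of order $\sqrt H$, and the value by a factor of order $\sqrt K$. Neither loss can be of larger order. The extremal trials are symmetric: the experimental arms have a common prior, and the standard arm has the same prior life expectancy as they do.

The exponent $1/(r+2)$ comes from the information bank. In the plan of Lemma 3.2, each of the first $r$ runs buys a factor $g$ in the number of patient-periods that can be observed. The last run buys a factor $g^2$, because patient-periods accumulate quadratically during a run. The plan needs a total factor $K$, and so $g^{r+2}=K$.

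For beta priors, the worst order for the index is attained at $s=H$, where a patient's life expectancy is comparable to the duration of the trial. There the first few resumptions remove most of the exponent of the loss.

I have made no attempt to obtain good constants. For arbitrary priors, the two bounds of Theorem 3.1 differ by a factor of order at most $(r+1)^2$, and I have not closed this gap when $r$ tends to infinity more slowly than $\log K$. For beta priors there is no such gap.
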